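# How Much Does Adaptivity Help in Inferring the Thresholds of a Known Network?

Claude

*Autonomous unpublished manuscript*

## Abstract

The thresholds of a synchronous dynamical system on a known network can be inferred by submitting configurations and observing their successors. When all queries are submitted together, the maximum degree determines the number needed, up to logarithmic factors. We ask what determines this number when the queries are adaptive. The answer is a parameter κ that measures the overlap of neighborhoods. Every network needs $\Omega(\kappa^{1/3})$ queries, and $\kappa\,\mathrm{polylog}\,n$ queries always suffice. Both exponents are optimal. Random networks lie strictly between these extremes: those of average degree $d$ need $\Theta(\sqrt{d/\log d})$ queries, for $d$ ranging from polylogarithmic to linear in $n$.

## 1 Introduction

### 1.1 Motivation

In a threshold model of social behavior, a node becomes active when enough nodes around it are active. Adiga, Kuhlman, Marathe, Ravi, Rosenkrantz and Stearns [1, 2, 3] studied how to recover the thresholds when the network is known. A query sets the state of every node, and the response is the next configuration. In the **batch** mode, a network of maximum degree Δ needs at least $\Delta+2$ queries, and $O(\Delta(\log\Delta)^{2.5})$ suffice [2].

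For the **adaptive** mode, Algorithm 1 of [2] runs a binary search at every node. A single search takes about $\log_2\Delta$ queries. However, the searches interfere, since the state of a node is an input to all its neighbors. The algorithm avoids this by steering only nodes with disjoint closed neighborhoods in each query. On a network of diameter two, it steers one node at a time.

How many of these searches can really share a query, and on which networks does adaptivity therefore pay off? These are the questions of this paper.

### 1.2 Summary of Contributions

Let $A(G)$ be the optimal number of adaptive queries for an $n$-node network $G(V,E)$. Write $N[\cdot]$ for closed neighborhoods, and define the **overlap** of $G$ by
$$\kappa=\max_{\varnothing\ne U\subseteq V}\frac{\sum_{v\in U}|N[v]|}{|N[U]|}.$$

1. We give an expected polynomial time algorithm that infers all thresholds with $O(\kappa\log(2\kappa)\log n\log\Delta)$ queries (Theorem 3.2). For planar graphs, and for any class of bounded degeneracy, this is $O(\log n\log\Delta)$.

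2. Every network has $A(G)\ge\frac27\kappa^{1/3}$ (Theorem 4.2). In particular, every network of average degree $d$ needs $\Omega(d^{1/3})$ queries. Together with Item 1, this shows that *a class of networks can be inferred with polylogarithmically many queries if and only if its overlap is polylogarithmic.*

3. The exponent 1/3 is optimal (Theorem 4.3). Cliques show that the exponent 1 in Item 1 is optimal too.

4. If $(\ln n)^{300}\le d=np\le n/2$, then with high probability the random graph $G(n,p)$ has $A(G)=\Theta(\sqrt{d/\log d})$ (Theorem 5.4). Thus almost all $n$-node networks need $\Theta(\sqrt{n/\log n})$ adaptive queries, against $\Theta(n)$ batch queries. This upper bound counts queries only, and we do not claim an efficient way to compute them.

### 1.3 Related Work

The closest work is [1, 2] and the journal paper [3]. For the adaptive mode, these papers give a logarithmic lower bound for general graphs, a linear lower bound for cliques, an upper bound polynomial in $n$ for scale-free graphs, and the greedy method described above. To our knowledge, the best earlier bounds for almost all graphs were $\Omega(\log n)$ and $O(n)$. Rosenkrantz et al. [10] treat the different problem in which the network is also unknown. Choi [8] studies noisy threshold recovery when each active trial probes a single node, so that the searches do not share queries.

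We borrow several techniques. The sampling that produces private neighbors in Lemma 3.1 comes from work on radio networks, in the form used by Attali, Parter, Peleg and Solomon [4, Lemma 4.2]. The proof of Theorem 4.2 replaces one term at a time, as in the proof of the contraction principle [9]. Theorem 4.3 uses the fourth moment method [5]. Lemma 5.1 imposes random constraints one by one, a device familiar from the binary perceptron [11].

## 2 Preliminaries

### 2.1 Synchronous Dynamical Systems

We assume $\Delta\ge2$ and put $D_v=|N[v]|$. A configuration is identified with the set $q\subseteq V$ of nodes in state 1, and $\mathrm{score}(v,q)=|N[v]\cap q|$. Each node has an unknown threshold $t_v\in\{0,\dots,D_v+1\}$. The **successor** of $q$ is the set of nodes $v$ with $\mathrm{score}(v,q)\ge t_v$.

### 2.2 Query Model

An adaptive algorithm knows $G$, submits configurations one at a time, and receives their successors. It may be randomized, but it must always output the correct thresholds. Its cost is its expected number of queries on the worst choice of thresholds, and $A(G)$ is the optimal cost.

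A score $j\in\{0,\dots,D_v\}$ is **open** at $v$ if the responses so far do not reveal whether $j\ge t_v$, and **settled** otherwise. The open scores at $v$ form an interval, and $t_v$ is known when this interval is empty.

Suppose each node $v$ is given a **target** $y_v\in\{0,\dots,D_v\}$. A query $q$ **hits** $v$ if $\mathrm{score}(v,q)=y_v$. Let $R(G)$ be the least integer such that, for every choice of targets, some set of $R(G)$ queries hits all the nodes.

Given an interval $J_v$ of scores for each node, a **bisection round** works as follows. Each node with an open score in $J_v$ takes a median such score as its target, and we submit queries that hit all these nodes. If $v$ had $\ell$ open scores in $J_v$, at most $\lfloor\ell/2\rfloor$ remain.

**Lemma 2.1.** $R(G)\le A(G)\le\lceil\log_2(\Delta+3)\rceil\,R(G)$.

*Proof.* Repeated bisection rounds give the upper bound. For the lower bound, let the thresholds equal the worst targets. If no query gives $v$ the score $t_v$, then the responses are also consistent with the threshold $t_v+1$. □

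Call a score or target at $v$ **low** if it is at most $D_v/2$. Complementing a query turns the score $j$ into $D_v-j$. Complementing both queries and responses simulates the system with thresholds $D_v+1-t_v$. Hence, at the cost of a factor of 2, it suffices to hit low targets and to settle low scores.

### 2.3 Other Graph Theoretic Concepts

The **volume** of $U\subseteq V$ is $\mathrm{vol}(U)=\sum_{v\in U}D_v$. The **load** of a node $u$ with respect to $U$ is $\ell(u)=|N[u]\cap U|$. Double counting gives
$$\sum_{u\in N[U]}\ell(u)=\mathrm{vol}(U).\tag{1}$$

Taking $U=V$ shows that κ exceeds the average degree. If $G$ is $k$-degenerate, then $N[U]$ spans at most $k|N[U]|$ edges, so $\kappa\le2k+1$. The overlap can be much smaller than the degeneracy: an $r$-clique with $r$ leaves attached to each node has $\kappa\le4$.

## 3 Adaptive Query Sets for Networks of Small Overlap

The following procedure proposes a query for a given set of targets.

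> **Algorithm 1: ProposeQuery**
>
> **Data:** $G$, a nonempty set $U\subseteq V$, and targets $y_v$ for $v\in U$. Let $\rho=\mathrm{vol}(U)/|N[U]|$.
>
> **Result:** A query $q$.
>
> 1. Choose $i$ uniformly from $\{0,\dots,\lceil\log_2 2\rho\rceil\}$. Put each node of $U$ in $S$ independently with probability $2^{-i}$.
> 2. For $v\in S$, let $P_v=\{u: N[u]\cap S=\{v\}\}$ be its set of private neighbors.
> 3. With probability 1/3 each, let θ be 0, be 1, or be uniform in $[0,1]$.
> 4. Put each node outside $\bigcup_{v\in S}P_v$ in $q$ independently with probability θ.
> 5. For each $v\in S$, add to $q$ a subset of $P_v$ that makes $\mathrm{score}(v,q)=y_v$, if there is one.

**Lemma 3.1.** *The expected volume of the set of nodes of $U$ hit by $q$ is at least $\varepsilon\,\mathrm{vol}(U)$, where $1/\varepsilon=33\rho(3+\log_2\rho)$.*

*Proof.* By (1), at least half the nodes of $N[U]$ have load at most $2\rho$. Consider such a node $u$, with load $\ell$. If $i=\lceil\log_2\ell\rceil$, then $u$ is a private neighbor with probability $\ell2^{-i}(1-2^{-i})^{\ell-1}\ge1/(2e)$. There are at most $3+\log_2\rho$ values of $i$, so
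$$\mathbb E\sum_{v\in S}|P_v|\ge\frac{|N[U]|}{4e(3+\log_2\rho)}.\tag{2}$$

Fix $S$ and $v\in S$. Let $r=|P_v|$, and let $b$ be the score of $v$ after Step 4. No private neighbor of another node of $S$ lies in $N[v]$. Hence $v$ is hit whenever $y_v-r\le b\le y_v$.

If $y_v\le r$, this holds when $\theta=0$. If $y_v\ge D_v-r$, it holds when $\theta=1$. In the remaining case, consider uniform θ. By the beta integral, $b$ is then uniform on $\{0,\dots,D_v-r\}$, so the condition holds with probability $(r+1)/(D_v-r+1)\ge r/D_v$.

In every case $v$ is hit with probability at least $|P_v|/(3D_v)$. Multiply by $D_v$, sum over $S$, and use (2) and $12e<33$. □

**Theorem 3.2.** *The thresholds of any network can be inferred with $O(\kappa\log(2\kappa)\log n\log\Delta)$ adaptive queries, in expected polynomial time.*

*Proof.* Within a bisection round, let $U$ be the set of nodes still to be hit. By Lemma 3.1, a proposal hits at least an $\varepsilon/2$ fraction of the volume of $U$ with probability at least $\varepsilon/2$. This event can be checked without consulting the system, so we sample until it occurs and submit only that proposal. Since $\rho\le\kappa$ and $\mathrm{vol}(V)\le n^2$, the round ends after $O(\kappa\log(2\kappa)\log n)$ queries. There are $O(\log\Delta)$ rounds. □

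The algorithm extends to the probabilistic thresholds of [2] by the repetition used there. If all activation probabilities are at least $p_{\min}$, repeating each query $O(p_{\min}^{-1}\log(n/\delta))$ times recovers all thresholds with probability at least $1-\delta$.

## 4 A Lower Bound for Every Network

We show that no query can hit many random targets. The main step compares the reward for hitting a random target with a random *linear* reward, which is easy to maximize.

For $0<\alpha\le1$, let ζ be a random variable that takes each of the values $\pm4/\alpha$ with probability $\alpha/2$ and is 0 otherwise. Then $\mathbb E\zeta=0$ and $\mathbb E\zeta^2=16/\alpha$.

**Lemma 4.1.** *Let $y$ be uniform on $\{0,\dots,D\}$. Every function $h:\{0,\dots,D\}\to\mathbb R$ satisfies*
$$\mathbb E\max_j\big(h(j)+D\,\mathbf 1[j=y]\big)\le\mathbb E\max_j\big(h(j)+\zeta j\big)+1+\frac{\alpha D}2 .$$

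*Proof.* We may assume that $\max h=h(j_0)=0$. Among the points $j$ with $h(j)\ge-D$, let $j_1$ be one farthest from $j_0$, and put $r=|j_1-j_0|$.

The maximum on the left is at most $D$, and it is 0 unless $|y-j_0|\le r$. So the left side is at most $2r+1$.

The expectation on the right equals $\mathbb E\max_j(h(j)+\zeta(j-j_0))$. Taking $j=j_0$ shows that this maximum is never negative. Taking $j=j_1$ shows that it is at least $4r/\alpha-D$ with probability at least $\alpha/2$. So its expectation is at least $2r-\alpha D/2$. □

**Theorem 4.2.** *Every network satisfies $A(G)\ge R(G)\ge\frac27\kappa^{1/3}$.*

*Proof.* Choose $U$ with $\mathrm{vol}(U)=\kappa|N[U]|$, and let $\alpha=\kappa^{-1/3}$. Give the nodes of $U$ independent uniform targets, and let
$$\Phi=\mathbb E\max_q\sum_{v\in U}D_v\,\mathbf 1[\mathrm{score}(v,q)=y_v].$$

Let the $\zeta_v$ be independent copies of ζ. One node at a time, replace the term of $v$ by $\zeta_v\,\mathrm{score}(v,q)$. To compare the expectations before and after a replacement, condition on the variables of all other nodes. Apply Lemma 4.1, taking $h(j)$ to be the largest sum of the other terms over queries with $\mathrm{score}(v,q)=j$. After all replacements we obtain
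$$\Phi\le|U|+\frac\alpha2\,\mathrm{vol}(U)+\mathbb E\max_q\sum_{v\in U}\zeta_v\,\mathrm{score}(v,q).$$

The last sum equals $\sum_{u\in q}Z_u$, where $Z_u=\sum_{v\in N[u]\cap U}\zeta_v$ has mean 0 and variance $16\ell(u)/\alpha$. It is maximized by $q=\{u:Z_u>0\}$. By the Cauchy–Schwarz inequality and (1), its expected maximum is
$$\sum_{u\in N[U]}\tfrac12\mathbb E|Z_u|\le\frac2{\sqrt\alpha}\sum_{u\in N[U]}\sqrt{\ell(u)}\le\frac2{\sqrt\alpha}\sqrt{|N[U]|\,\mathrm{vol}(U)}=2\alpha\,\mathrm{vol}(U).$$

Also $|U|\le|N[U]|\le\alpha\,\mathrm{vol}(U)$. Thus $\Phi\le\frac72\alpha\,\mathrm{vol}(U)$. So for some choice of targets, no query hits more than a $\frac72\alpha$ fraction of the volume of $U$. Now apply Lemma 2.1. □

The next result, proved in the appendix, shows that the cube root cannot be improved.

**Theorem 4.3.** *For every integer $r\ge2$ there is a network with $r^{O(1)}$ nodes, overlap at least $r/3$, and $A(G)=O(r^{1/3}\log^2r)$.*

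At the other extreme, the $n$-clique has $\kappa=n$. All its nodes have the same score in every query, so distinct targets require $n$ queries.

## 5 Results for Random Networks

In this section $G\sim G(n,p)$ and
$$L=\ln n,\qquad L^{300}\le d=np\le n/2,\qquad\tau=\sqrt{d/\ln d}.$$
The exponent 300 has not been optimized. Implied constants are absolute, and "whp" means with probability tending to 1 as $n\to\infty$. By the Chernoff bound, whp $0.9d\le D_v\le1.1d$ for all $v$.

The thresholds may depend on the graph, so we need statements that hold for all choices of targets at once. The following form of the second moment method has a failure probability small enough to give them.

**Lemma 5.1.** *Let $H_1,\dots,H_m$ be independent random subsets of a finite nonempty set $X$, with $\Pr(x\in H_i)=\pi_i\ge\pi>0$ for all $x\in X$. Suppose certain pairs in $X\times X$ are called close, in such a way that*

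- *each $x$ is close to at most $(\pi/2)^m|X|$ elements, and*
- *$\Pr(x,x'\in H_i)\le K\pi_i^2$ whenever $x$ and $x'$ are not close.*

*Let $\gamma=1/(8K+8)$. With probability at least $1-e^{-\gamma m/4}$, some $x$ lies in at least $\gamma m$ of the sets.*

*Proof.* Let $F_0=X$. Step $i$ *succeeds* if $Z_i=|F_{i-1}\cap H_i|/|F_{i-1}|$ is at least $\pi_i/2$. In that case let $F_i=F_{i-1}\cap H_i$, and otherwise let $F_i=F_{i-1}$.

We always have $|F_{i-1}|\ge(\pi/2)^{m-1}|X|$, so at most a $\pi/2$ fraction of the pairs from $F_{i-1}$ are close. Conditionally on the earlier steps, it follows that
$$\mathbb EZ_i=\pi_i,\qquad \mathbb EZ_i^2\le K\pi_i^2+\pi_i\pi/2\le(K+1)\pi_i^2.$$
By the Paley–Zygmund inequality, step $i$ succeeds with conditional probability at least $2\gamma$. By the Chernoff bound, at least $\gamma m$ steps succeed with the stated probability. Any element of the nonempty set $F_m$ is then as required. □

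The next two lemmas are derived from Lemma 5.1 in the appendix.

**Lemma 5.2.** *Whp the following holds for all $T=\lambda\tau\in[d^{1/3},d^{3/5}]$ and all β. Any $\beta n$ nodes with any targets in $[T,2T]$ can be hit with*
$$O\big(\tau\beta\lambda^{-1}+\tau\beta^{2/3}\lambda^{-1/3}+\sqrt T\,L\big)$$
*queries.*

**Lemma 5.3.** *Whp any set of nodes with any low targets that are at least $d^{3/5}$ can be hit with $O(\sqrt d/L^2)$ queries.*

These lemmas give the upper half of our main result on random networks.

**Theorem 5.4.** *Whp $A(G)=\Theta(\sqrt{d/\log d})$.*

*Proof.* **Lower bound.** Let $T=\lceil\tau\rceil$ and $s=\lceil4T/p\rceil$, so that $s=\Theta(n/(T\ln d))$. The number of queries with at most $s$ nodes is at most $(en/s)^s\le e^{Cn/T}$ for a constant $C$.

Choose targets uniformly from $\{1,\dots,T\}$, independently of each other and of $G$. Each of the following two counts is stochastically dominated by $\mathrm{Bin}(n,1/T)$.

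- For a fixed $q$ with $|q|\le s$, the number of nodes hit by $q$.
- For a fixed $q$ with $|q|=s$, the number of nodes outside $q$ with score at most $T$. These scores are independent binomials of mean at least $4T$, so each is at most $T$ with probability at most $e^{-T}\le1/T$.

For $C'\ge6$, each count exceeds $C'n/T$ with probability at most $2^{-C'n/T}$. For large $C'$, a union bound shows that whp none of them does.

A query with more than $s$ nodes contains one with exactly $s$ nodes. Since scores are monotone, it gives a score of at most $T$ to at most $s+C'n/T$ nodes. Thus whp every query hits $O(n/T)$ nodes, and $A(G)\ge R(G)=\Omega(\tau)$.

**Upper bound.** Fix a graph satisfying the degree bounds and Lemmas 5.2 and 5.3, and fix the thresholds. We must settle all low scores. Bisection alone would lose a logarithmic factor, so we combine it with random queries.

For $d^{1/3}\le T\le d^{3/5}$, a **$T$-probe** chooses θ uniformly from $[0,8T/d]$ and then includes each node independently with probability θ. For an integer $0\le j\le2T$,
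$$\Pr(\mathrm{score}(v,q)=j)=\frac{d}{8T(D_v+1)}\Pr\Big(\mathrm{Beta}(j+1,D_v-j+1)\le\frac{8T}d\Big)\ge\frac1{20T}.\tag{3}$$
Here we used Markov's inequality, since the beta variable has mean $(j+1)/(D_v+2)\le4T/d$.

*Phase I: scores up to $d^{1/3}$.* Submit $d^{1/3}$-probes until every node has received every such score. By (3), the expected number of probes is $O(d^{1/3}L)=o(\tau)$.

*Phase II: scores between $d^{1/3}$ and $d^{3/5}$.* For each $T=\lambda\tau$ in the sequence $d^{1/3},2d^{1/3},4d^{1/3},\dots$ up to $d^{3/5}$, submit
$$M=\big\lceil\tau\min(\lambda^{1/2},\lambda^{-1})\big\rceil$$
$T$-probes. Then run bisection rounds on $[T,2T]$, using Lemma 5.2. Number these $O(L)$ rounds from 0, and let $\beta_i$ be the fraction of nodes that take part in round $i$.

A node $v$ in round $i$ had at least $2^i$ open scores in $[T,2T]$ after the probes. So at least $k=\lceil2^{i-1}\rceil$ of them were below $t_v$, or at least $k$ were at or above $t_v$. In the first case, the probes missed the $k$ largest integers of $[T,2T]$ that are below $t_v$. In the second, they missed the $k$ smallest that are at least $t_v$. By (3),
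$$\mathbb E\beta_i\le2\exp\big(-2^iM/(40T)\big).$$

Use $\beta_i\le\beta_i^{2/3}$ and Jensen's inequality. The expected cost for this $T$ is
$$M+O(\sqrt T L^2)+O\Big(\tau(\lambda^{-1}+\lambda^{-1/3})\sum_{i\ge0}e^{-2^iM/(60T)}\Big).$$
If $\lambda\le1$, then $M/T\ge\lambda^{-1/2}$ and the sum is $O(e^{-\lambda^{-1/2}/60})$. If $\lambda>1$, then $M/T\ge\lambda^{-2}$ and the sum is $O(\log2\lambda)$.

Apart from the term $O(\sqrt TL^2)$, the cost is therefore $O(\tau\lambda^{1/2})$ when $\lambda\le1$ and $O(\tau\lambda^{-1/3}\log2\lambda)$ when $\lambda>1$. Since λ doubles at each step, the total is $O(\tau+d^{3/10}L^2)=O(\tau)$.

*Phase III: scores between $d^{3/5}$ and $D_v/2$.* Run $O(L)$ bisection rounds using Lemma 5.3. They cost $O(\sqrt d/L)=o(\tau)$ queries in all. □

The proof also shows which thresholds are hardest to infer: those at distance of order τ from 0 or from $D_v$. Much smaller thresholds take few distinct values. Much larger ones allow enough different queries to steer many nodes at once.

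## 6 Future Research Directions

Lemma 5.1 shows that good queries exist but does not find them efficiently. How many queries does a polynomial time algorithm need on $G(n,1/2)$? It would also be useful to replace the factor $\log n$ in Theorem 3.2 by a power of $\log\Delta$, and to extend Theorem 5.4 to sparser graphs. Finally, the overlap determines $A(G)$ only up to a cube and logarithmic factors. We do not know whether $A(G)$ can be approximated efficiently within a polylogarithmic factor.

## A Appendix

### A.1 Probability Bounds

Besides the Chernoff bounds, we use two standard facts.

**Theorem A.1** (de Moivre–Laplace; see [6, Chapter 1]). *Let $Y$ be binomial with mean μ and sufficiently large variance $\sigma^2$. Then $\Pr(Y=y)=O(1/\sigma)$ for all $y$. For integers $y$ with $|y-\mu|\le\sigma^{4/3}$,*
$$\Pr(Y=y)=\Theta\big(\sigma^{-1}e^{-(y-\mu)^2/(2\sigma^2)}\big).$$

**Theorem A.2** (Hoeffding [7]). *If $Y$ is binomial or hypergeometric with $k$ draws, then $\Pr(|Y-\mathbb EY|\ge a)\le2e^{-2a^2/k}$.*

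### A.2 Proof of Theorem 4.3

Take a field of characteristic 2 with at least $r$ and fewer than $2r$ elements, and call $r$ of its elements **hubs**. Let $\mathcal P$ be the set of polynomials of degree at most 3 over this field, and let $M=|\mathcal P|$, so that $r^4\le M\le16r^4$. Fix a balanced map ψ from the field to $\{\pm1\}$, and put $\chi_v(\omega)=\psi(\omega(v))$. For uniform $\omega\in\mathcal P$, the signs $\chi_v$ are uniform and 4-wise independent.

Add $2M$ **links** $(\omega,\pm1)$, and join each hub $v$ to $(\omega,\chi_v(\omega))$ for all ω. Attach $r$ leaves to every hub and every link. The hubs have total volume at least $rM$, and their closed neighborhood has at most $r+r^2+2M\le3M$ nodes. So $\kappa\ge r/3$.

By Section 2.2, it suffices to hit any low targets with $O(r^{1/3}\log r)$ queries. Low targets are at most 1 at leaves and at most $r$ at links. So one query consisting of leaves hits all the leaves, and another hits all the links. The empty query hits the hubs with target 0.

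The remaining hubs have targets between 1 and $(M+r+1)/2\le2M/3$. Let $\delta=r^{-1/3}/4$. Divide these hubs into $O(r^{1/3}\log r)$ groups, each of size at most $r^{2/3}$ and with targets within a factor $1+\delta$ of each other. We show that one query hits a whole group $U$. Let η be its smallest target.

For $z\in\mathbb R^U$, the variable $Y=\sum_{v\in U}z_v\chi_v$ has $\mathbb EY^2=\|z\|_2^2$ and $\mathbb EY^4\le3\|z\|_2^4$. Hölder's inequality gives $\mathbb E|Y|\ge\|z\|_2/\sqrt3$. As a function of $z$, $\mathbb E|Y|$ is the support function of the compact convex set
$$\big\{(\mathbb E f\chi_v)_{v\in U}\;:\;f:\mathcal P\to[-1,1]\big\}.$$
This set therefore contains the Euclidean ball of radius $1/\sqrt3$ about the origin. The vector with entries $2(y_v/\eta-1)$ has norm at most $2\delta r^{1/3}=1/2$, so it arises from some $f$.

Give the link $(\omega,\pm1)$ the weight $(\eta/M)(1\pm f(\omega)/2)$, which lies in $[0,1]$. The links adjacent to $v\in U$ then have total weight $\eta(1+\frac12\mathbb Ef\chi_v)=y_v$.

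So the polytope of weights in $[0,1]^{2M}$ that satisfy these $|U|$ equations is nonempty. A vertex of it has at most $|U|\le r$ fractional coordinates. Rounding them down gives a query in which each $v\in U$ is short of its target by an integer between 0 and $r$. Add that many of its leaves. ■

### A.3 Proof of Lemma 5.2

Before exposing $G$, split $V$ into nearly equal parts $V_0,V_1,V_2$, with indices modulo 3. We steer the nodes of $V_a$ using nodes of $V_{a+1}$. For an integer $s$ with $\mu=sp\in[d^{1/3},2d^{3/5}]$, put $h=cs\ln d$, where $c>0$ is a small constant.

**Claim A.3.** *There is a constant $\gamma>0$ for which the following holds whp, for all $a$ and $s$ and all positive integers $g\le2\sqrt\mu$ and $m\le h\,g^{1/2}\mu^{-1/4}$. Given any $gm$ nodes of $V_a$ with any targets within $\sqrt\mu$ of μ, some query hits at least $\gamma m$ of them.*

*Proof.* Fix the parameters, the nodes and the targets, and split the nodes into $m$ groups of size $g$. A **pool** consists of $s$ disjoint blocks of $b=\lceil d^{1/20}\rceil$ nodes. Let $B=\lceil d^{1/3}\rceil$. Since $Bbs=O(nd^{-1/60})$, we can fix $B$ disjoint pools in $V_{a+1}$.

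Consider one pool. Let $X$ be the set of queries that consist of one node from each block. Let $H_i$ be the set of those that hit some node of group $i$. The sets $H_i$ depend on disjoint sets of edges, so they are independent. For a fixed $x\in X$, the scores of the given nodes are independent $\mathrm{Bin}(s,p)$ variables. By Theorem A.1, $\pi_i=\Theta(g/\sqrt\mu)$.

Call $x$ and $x'$ close if they share more than $s/2$ nodes. Suppose they are not close, and condition on the edges incident to $x$. Each score in $x'$ is then a constant plus a binomial with at least $s/2$ trials, so it equals its target with probability $O(\mu^{-1/2})$. Thus $\Pr(x'\in H_i\mid x\in H_i)=O(g/\sqrt\mu)=O(\pi_i)$.

The fraction of $X$ that is close to a given $x$ is at most $2^sb^{-s/2}\le e^{-s(\ln d)/50}$. For $\pi=\min_i\pi_i$ we have $\ln(2/\pi)=O(g^{-1/2}\mu^{1/4})$, so $m\ln(2/\pi)=O(h)$. Hence this fraction is at most $(\pi/2)^m$ when $c$ is small.

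Lemma 5.1 now applies with $K=O(1)$. The pools are independent, so the probability that all of them fail is at most $e^{-\gamma mB/4}$. There are at most $n^{2gm}$ choices of nodes and targets, and $gL=O(d^{3/10}L)=o(B)$. The total failure probability is at most
$$\sum_{a,s,g}\ \sum_{m\ge1}e^{m(2gL-\gamma B/4)}=o(1).\qquad\blacksquare$$

Consider $u$ nodes of $V_a$ with targets within $\sqrt\mu$ of μ.

- If $u\le h\sqrt\mu$, take $g=\lceil(u/h)^{2/3}\mu^{1/6}\rceil$ and $m=\lfloor u/g\rfloor$. These satisfy both inequalities in the claim, so some query hits $\Omega(u/g)$ nodes. When $m=0$, hitting a single node is enough.
- If $u>h\sqrt\mu$, apply the previous case to $\lfloor h\sqrt\mu\rfloor$ of the nodes. Some query hits $\Omega(h)$ of them.

So $O(1+u/h+(u/h)^{2/3}\mu^{1/6})$ queries halve the number of nodes not yet hit. Summing over the successive halvings, all $u$ nodes can be hit with
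$$O\big(L+u/h+(u/h)^{2/3}\mu^{1/6}\big)\tag{4}$$
queries.

Finally, divide the $\beta n$ given nodes into $O(\sqrt T)$ classes of this kind, each with $\mu\in[T,2T]$. Every class has $h=\Theta(\lambda n/\tau)$. By concavity, the class sizes satisfy $\sum u^{2/3}=O(T^{1/6}(\beta n)^{2/3})$. The sum of (4) over the classes is therefore
$$O\big(\sqrt TL+\beta\tau/\lambda+(\beta\tau/\lambda)^{2/3}T^{1/3}\big).$$
Substituting $T=\lambda\tau$ gives the lemma. ■

### A.4 Proof of Lemma 5.3

Classes of width $\sqrt T$ would now be too numerous, so we steer scores over a wider range. Keep the parts $V_a$. For each $T$ in the sequence $d^{3/5},2d^{3/5},\dots$ up to $0.55d$, put
$$s=\lfloor T/(pL^2)\rfloor,\qquad w=\sqrt T\,L^3.$$

**Claim A.4.** *There is a constant $\gamma>0$ for which the following holds whp, for all $a$ and $T$ and all $1\le m\le s/L^{25}$. Given any $m$ nodes of $V_a$ with any targets within $2w$ of $sp$, some query contained in $V_{a+1}$ hits at least $\gamma m$ of them.*

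*Proof.* Fix $a$ and $T$. A pool now consists of $s$ disjoint pairs of nodes. Fix $B=\lfloor L^2/7\rfloor$ disjoint pools in $V_{a+1}$, which is possible because $2sB\le2n/7$.

For $v\in V_a$ and a pool, let $k$ and $k'$ count the pairs that contain exactly one and exactly two neighbors of $v$. By the Chernoff bounds, with probability $1-e^{-\Omega(L^2)}$ all these counts satisfy
$$k=\Theta(T/L^2),\qquad|k+2k'-2sp|\le w.$$
In particular, $k=\Omega(L^{178})$. Condition on any such values of the counts. The edges from different nodes $v$, or to different pools, remain independent. For each $v$, the $k$ pairs form a uniformly random subset of the pool's pairs, and the neighbor in each of them is chosen by an independent fair coin.

Fix the $m$ nodes, their targets and one pool. Let $X$ be the set of queries that consist of one node from each pair, and let $H_v$ be the set of those that hit $v$. For a fixed $x\in X$, the score of $v$ is $k'+(k+S)/2$, where $S$ is a sum of $k$ independent uniform signs. So $x$ hits $v$ exactly when $S=z$, where $z=2y_v-2k'-k$. This number has the parity of $k$, and $|z|\le5w=O(\sqrt kL^4)$. By Theorem A.1,
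$$\pi_v=\Theta\big(k^{-1/2}e^{-z^2/(2k)}\big)\ge e^{-O(L^8)}.$$

Call $x$ and $x'$ close if the number of pairs on which they differ is not within $s/L^8$ of $s/2$. By Theorem A.2, the fraction of $X$ that is close to $x$ is at most $2e^{-2s/L^{16}}$. For $\pi=\min_v\pi_v$ we have $m\ln(2/\pi)=O(s/L^{17})$, so this fraction is at most $(\pi/2)^m$.

Suppose $x$ and $x'$ are not close. Let $J$ be the number of the $k$ pairs of $v$ on which they differ. This variable is hypergeometric, with mean within $k/L^8$ of $k/2$. Hence $|J-k/2|\le2k/L^8$, except with probability at most $2e^{-2k/L^{16}}\le\pi_v^2$.

Both queries hit $v$ exactly when the $J$ signs on which they differ sum to 0 and the other $k-J$ signs sum to $z$. For $J$ in the above range, Theorem A.1 bounds the probability of this by
$$O\Big(k^{-1}\exp\Big(-\frac{z^2}{2(k-J)}\Big)\Big)=O\Big(k^{-1}\exp\Big(-\frac{z^2}k+\frac{4z^2}{kL^8}\Big)\Big)=O(\pi_v^2).$$

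Lemma 5.1 applies with $K=O(1)$, so all the pools fail with probability at most $e^{-\gamma mB/4}$. A union bound over nodes and targets gives $\sum_{m\ge1}n^{2m}e^{-\gamma mB/4}=e^{-\Omega(L^2)}$. There are only $O(L)$ choices of $a$ and $T$. ■

It remains to shift the targets into the range of the claim. Before exposing $G$, fix an ordering of each set $V\setminus V_{a+1}$. By the Chernoff bound, whp every node $v$ and every prefix $W$ with $p|W|\ge\sqrt d$ satisfy
$$\big|\mathrm{score}(v,W)-p|W|\big|\le L\sqrt{p|W|}.$$

Low targets are at most $0.55d$. Divide the given nodes into classes, each contained in one part $V_a$ and with targets within $w$ of a number ν, where $T\le\nu\le\min(2T,0.55d)$ for one of the values $T$. This takes $\sum_TO(T/w)=O(\sqrt d/L^3)$ classes.

For a given class, choose a prefix $W$ of $V\setminus V_{a+1}$ with $p|W|$ within 1 of $\nu-sp$. One exists because $\nu\le0.55d$. The residual targets $y_v-\mathrm{score}(v,W)$ are then within $2w$ of $sp$. If $x\subseteq V_{a+1}$ hits a residual target, then $x\cup W$ hits the original one. Claim A.4 holds for all targets at once, so it applies to the residual targets even though they depend on $G$.

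Applying the claim repeatedly, we hit a class of $u$ nodes with $O(uL^{25}/s+L)$ queries. Since $n/s=O(d^{2/5}L^2)$ and $d^{1/10}\ge L^{30}$, the total over all classes is
$$O\big(d^{2/5}L^{27}+\sqrt d/L^2\big)=O\big(\sqrt d/L^2\big).\qquad\blacksquare$$
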